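\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{theoremB}{Theorem B}
\newtheorem*{theoremC}{Theorem C}
\newtheorem*{theoremD}{Theorem D}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\an}{\mathsf{a}}
\newcommand{\dd}{\,\mathrm{d}}

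\title{\textbf{Abnormal Arcs and the Threshold of Homogeneous Stabilization for Generic Cubic Systems in Dimension Three}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the abnormal locus of a control system in $\R^3$, with homogeneous cubic drift and one constant control direction, constrains all its homogeneous closed-loop flows. For an open and dense set of drifts, we prove that a continuous homogeneous stabilizing feedback exists if and only if a certain critical action is negative. When finite, this action is an integral over finitely many arcs lying on the abnormal quintic or at infinity. On a nonempty open set of controllable systems it is the logarithmic growth per turn along the one-sided component of the quintic, and homogeneous stabilizability is lost exactly where the cone over that component is filled with periodic orbits. This threshold is a transcendental hypersurface. Homogeneous stabilizability is therefore neither a dense nor a semialgebraic property. It is nevertheless decidable for generic drifts with algebraic coefficients.

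\medskip
\noindent\textbf{Keywords.} Homogeneous feedback; stabilization; abnormal extremals; critical value; real plane quartics; periods.

\smallskip
\noindent\textbf{MSC 2020.} 93D15, 93D30, 49K15, 34C05, 14P10.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $H$ be a vector field on $\R^3$ whose components are cubic forms, let $b\neq0$ be a constant vector, and consider
\begin{equation}\label{eq:system}
\dot v=H(v)+u\,b,\qquad u\in\R .
\end{equation}
We call \eqref{eq:system} \emph{homogeneously stabilizable} if the origin is asymptotically stable for $H+kb$, for some continuous $k$ with $k(sv)=s^3k(v)$ for $s>0$. Such a feedback respects any given bound on the control near the origin.

Bonnard and Mendico \cite{BM} attach an Aubry--Mather structure to the singular flow of \eqref{eq:system}. The abnormal arcs lie on the quintic cone
\[
D'':=\det(b,DH\,b,H)=0,
\]
and the critical value of the radial cost on a periodic component tells whether the trajectories above it tend to the origin. Only singular trajectories compete in that problem. The last section of \cite{BM} suggests that components with critical value zero may mark the threshold of asymptotic controllability under a homogeneous bound on the control.

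We ask a different question: \emph{does the abnormal locus limit what every continuous homogeneous feedback can achieve, whatever its gain?} Controllability gives no reason to expect so. Since the degree is odd, \eqref{eq:system} is controllable as soon as $b$ lies in no proper $H$-invariant subspace \cite{JK}. We show that the answer is yes, and that for generic $H$ there is no other obstruction. The component which realizes the threshold in our example is the antipodally symmetric one. It is excluded from the regular components of \cite{BM}, because the denominator of the singular feedback must vanish on it.

The classical obstructions to continuous stabilization are topological \cite{Brockett,Coron}. For homogeneous feedbacks there are further conditions, which come from homogeneous Lyapunov functions \cite{Rosier,DMS,SA2}, and Sepulchre and Aeyels \cite{SA1} showed that a controllable and stabilizable homogeneous system may have no continuous homogeneous stabilizer. Discontinuous homogeneous feedbacks only require asymptotic controllability \cite{Grune}. In dimension three, Dayawansa, Martin and Samelson \cite{DMS} treated a generic class of quadratic systems, and classes of systems of odd degree are studied in \cite{JeK,Jerbi,JKM}. To our knowledge, no necessary and sufficient condition was available on an open and dense set of cubic systems.

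We borrow three ideas from this literature. Stability of a homogeneous field in $\R^3$ can be read on the equilibria and cycles of its projection \cite{Coleman}. The derivative along $b$ of a homogeneous Lyapunov function keeps its sign along a curve of non-contracting rays \cite{DMS,SA2}. Finally, the ratio of radial to angular velocity can be optimized ray by ray, as for planar homogeneous inclusions \cite{Filippov}.

\subsection*{Main results}

Take $b=e_3$ and $H=(P,Q,R)$, and write the points off the axis as $v=r(\cos\theta,\sin\theta,\zeta)$. In the time $\dd\tau=r^2\dd t$ the system becomes
\begin{equation}\label{eq:cyl}
\theta'=q(\theta,\zeta),\qquad \zeta'=w,\qquad(\log r)'=\ell(\theta,\zeta).
\end{equation}
Here $w$ is a new free control, and $q$ and $\ell$ are the values at $r=1$ of
\[
\Delta:=\det(b,v,H)=xQ-yP\qquad\text{and}\qquad xP+yQ .
\]
We say that $H$ is \emph{generic} if:
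\begin{enumerate}[label=(G\arabic*)]
\item the projective quartic $\{\Delta=0\}$ has no real singular point;
\item its tangent at $[b]$ meets it with multiplicity two at $[b]$ and at two further distinct points, real or complex.
\end{enumerate}
Since $\Delta$ is an arbitrary quartic form vanishing at $b$, these conditions are open and dense. They imply controllability: if $\R b$ were invariant, $[b]$ would be singular, and an invariant plane through $b$ would give a linear factor of $\Delta$, hence a real singular point.

On the cylinder $Z=(\R/2\pi\mathbb Z)\times\R$ set
\[
\cE=\{q=0\},\qquad \cN=\{q=0,\ \ell\ge0\}.
\]
The control can hold the state on any ray of $\cE$, and $\cN$ consists of those rays along which the state then fails to contract. For generic $H$, one component $\cN^+$ of $\cN$ reaches $\zeta=+\infty$ and one component $\cN^-$ reaches $\zeta=-\infty$.

A \emph{trajectory} is a smooth curve in $Z$ with $\theta'=q$. A \emph{loop} is a periodic trajectory which turns once around $Z$, in either direction. Its \emph{action} is $\oint\ell\dd\tau$, the logarithm of the factor by which $v$ is multiplied in one turn. A loop is \emph{one-way} if, for each component of $\cN$, the derivative $\zeta'$ has the same nonzero sign at all meetings with that component, this sign being negative for $\cN^+$ and positive for $\cN^-$. The \emph{critical action} is
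\[
\cI(H):=\inf\Bigl\{\oint_\gamma\ell\dd\tau:\ \gamma\text{ is a one-way loop}\Bigr\}.
\]

\begin{theoremA}[Criterion, Propositions \ref{prop:unconfined} and \ref{prop:confined}]
A generic system is homogeneously stabilizable if and only if $\cI(H)<0$. The feedback can then be chosen smooth outside the origin.
\end{theoremA}

\begin{theoremB}[Abnormal formula, Proposition \ref{prop:formula} and Corollary \ref{cor:decide}]
For generic $H$, either $\cI(H)=-\infty$, or $\cI(H)$ is the integral of $(\ell/q)\dd\theta$ over finitely many arcs, each lying on $\{D''=0\}$ or at $\zeta=\pm\infty$. There is an algorithm which decides whether a generic system with real algebraic coefficients is homogeneously stabilizable.
\end{theoremB}

\begin{theoremC}[The one-sided component, Theorem \ref{thm:threshold}]
The system
\begin{equation}\label{eq:example}
\begin{aligned}
\dot x&=z^3+3(3x+y)z^2+(mx-y)(x^2+y^2),\\
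\dot y&=3(y-x)z^2+(x+my)(x^2+y^2),\\
\dot z&=u
\end{aligned}
\end{equation}
is generic for every $m\in\R$, and it is homogeneously stabilizable if and only if $m<0$. Its drift $H_0$ at $m=0$ has a neighbourhood $\cU$, in the space of all cubic fields, in which $\cI(H)$ is attained by a unique loop $J$. This loop is an antipodally symmetric component of $\{D''=0\}$ and is the projection of an abnormal extremal.
\end{theoremC}

\begin{theoremD}[Transcendence, Theorem \ref{thm:transc}]
Near $H_0$, the set $\{\cI=0\}$ is a smooth analytic hypersurface across which $\cI$ changes sign, and it lies in no proper algebraic set. Hence the homogeneously stabilizable cubic systems form a set which is neither dense nor semialgebraic.
\end{theoremD}

The problem is thus algebraically unsolvable in the sense of Arnold \cite{Arnold}, but algorithmically solvable in the generic case. For comparison, asymptotic stability of homogeneous polynomial fields is undecidable in general \cite{SLL}. Our algorithm relies on the work of Sert\"oz, Ouaknine and Worrell on $1$-periods \cite{SOW}.

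\subsection*{Organization}

Section~\ref{sec:reduction} translates stabilization into a problem about flows on an annulus. Section~\ref{sec:quartic} describes $\cE$ and the trapping region that it bounds. Theorems A and B are proved in Section~\ref{sec:criterion}, and Theorems C and D in Section~\ref{sec:example}. Section~\ref{sec:persp} lists some open questions.

\section{The reduction to the cylinder}\label{sec:reduction}

Let $H$ be generic. Since $\nabla\Delta(b)=(Q(b),-P(b),0)\neq0$, a linear change of $(x,y)$ gives $P(b)=1$ and $Q(b)=0$. Such a change preserves one-way loops and their actions. We then have
\begin{equation}\label{eq:lead}
q=-\zeta^3\sin\theta+O(\zeta^2),\qquad \ell=\zeta^3\cos\theta+O(\zeta^2)\qquad(|\zeta|\to\infty).
\end{equation}
Both functions are invariant under the antipodal map $\an(\theta,\zeta)=(\theta+\pi,-\zeta)$. By (G1) and Euler's identity, $dq\neq0$ on $\cE$. By (G2), the polynomial $q(0,\cdot)$ has degree two and simple roots; let $\nu$ be its leading coefficient.

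The curve $\cE$ has four ends, on which $\zeta\sim\nu/\sin\theta$. We have $\ell>0$ on the ends at $(0,+\infty)$ and $(\pi,-\infty)$, which belong to $\cN^+$ and $\cN^-$ respectively, and $\ell<0$ on the other two.

\subsection{Closed-loop flows and Lyapunov functions}

Let $Z_L=\{|\zeta|\le L\}$. The following lemma combines standard arguments.

\begin{lemma}\label{lem:reduction}
The following are equivalent.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item The system is homogeneously stabilizable.
\item There is $f\in C^\infty(Z)$ such that $\zeta f_\zeta>0$ for large $|\zeta|$, and $\ell+qf_\theta<0$ wherever $f_\zeta=0$.
\item On some $Z_L$ there is a smooth field $X=q\,\partial_\theta+w\,\partial_\zeta$, pointing strictly inward on the boundary, such that $\ell<0$ at each equilibrium and $\oint\ell\dd\tau<0$ on each periodic orbit.
\end{enumerate}
Given \textnormal{(b)}, one may take in \textnormal{(c)} any large $L$ and $w=-Kf_\zeta$ with $K$ large. Given \textnormal{(c)}, the feedback may be taken smooth outside the origin.
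\end{lemma}

\begin{proof}
For $V=re^{f}$ we have $V_z=e^ff_\zeta$, and $dV(H)=r^2V(\ell+qf_\theta)$ wherever $V_z=0$.

Assume (a). By Rosier's theorem \cite{Rosier}, a continuous homogeneous asymptotically stable field has a homogeneous strict Lyapunov function $V$ which is smooth outside the origin. Taking a power, we may assume that $V$ has degree one. Then $V_z(\pm b)=\pm V(\pm b)$, and $f=\log(V/r)$ satisfies (b).

Assume (b) and put $w=-Kf_\zeta$. For large $K$, compactness gives $\ell+Xf=\ell+qf_\theta-Kf_\zeta^2<0$ on $Z_L$. This implies (c).

Assume (c), and let $\Phi$ be the semiflow of $X$. A recurrent point in an annulus is stationary or periodic, so $\ell$ has negative mean for every invariant probability measure. Limits of long orbit averages are invariant. Hence, as in \cite[Theorem 3.7]{BM}, there is $T$ with $\int_0^T\ell\circ\Phi_s\dd s<0$ on $Z_L$. The function
\[
f=\frac1T\int_0^T\!\!\int_0^t\ell\circ\Phi_s\dd s\dd t
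\qquad\text{satisfies}\qquad
\ell+Xf=\frac1T\int_0^T\ell\circ\Phi_t\dd t<0 .
\]
Near $\partial Z_L$ we have $\zeta w<0$. Adding to $f$ a function of $|\zeta|$ which vanishes away from the boundary and increases steeply near it, we keep $\ell+Xf<0$ and obtain $\zeta f_\zeta>0$ on a collar. Now replace $f$ by $(1-\chi)f+\chi\cdot(\log|\zeta|+C)$, where $\chi(|\zeta|)$ increases from $0$ to $1$ within the collar. For large $C$ this extends $f$ to $Z$ without creating zeros of $f_\zeta$.

The function $V=re^f$ equals $e^C|z|$ near the axis. It is therefore positive and smooth on $\R^3\setminus\{0\}$, and $dV(H)<0$ wherever $V_z=0$. By compactness of the sphere, it is a strict Lyapunov function for the feedback $k=-K|v|^3V_z$ when $K$ is large.
\end{proof}

\subsection{Graphs, abnormal arcs and broken paths}

Every smooth graph $\zeta=\phi(\theta)$ in $\{q\neq0\}$ can be parametrized as a trajectory, and its action is $\int(\ell/q)\dd\theta$.

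\begin{lemma}\label{lem:graph}
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If a closed graph in $\{q>0\}$ has negative action, the system is homogeneously stabilizable.
\item At $r=1$ we have $D''=\ell_\zeta q-\ell q_\zeta$. A smooth graph in $\{D''=0,\ q\ne0\}$ is the projection of an abnormal extremal.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) This is the usual addition of an integrator \cite{CP}. For $w=\phi_\theta q-K(\zeta-\phi)$ with $K$ large, the field points inward and the graph attracts all of $Z_L$. Lemma~\ref{lem:reduction}(c) holds.

(ii) We have $D''=P_zQ-Q_zP$, and $(\ell,q)$ is obtained from $(P,Q)$ by a rotation. This gives the formula. Let $c(\theta)$ be the value of $\ell/q$ on the graph, and let $S=\log r-\int c\dd\theta$. The function $dS(H+ub)=r^2(\ell-cq)$ vanishes, together with its differential, on the cone over the graph. Along a trajectory in this cone, $p=dS\neq0$ therefore satisfies $\dot p=-p\,DH$ and $\langle p,b\rangle=\langle p,H\rangle=0$.
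\end{proof}

A \emph{broken path} is a finite concatenation of two kinds of arcs: compact smooth graphs in $\{q\neq0\}$, run in the direction given by the sign of $q$, and vertical segments which have their ends in $\{q\neq0\}$ and meet $\cE$ only at simple roots of $q(\theta,\cdot)$. Its action is the sum of the actions of the graphs.

\begin{lemma}\label{lem:smooth}
A broken path can be approximated by trajectories whose actions converge to its action, and which meet $\cE$ once near each of its crossings, in the same vertical direction, and nowhere else. If the path is closed and turns once around $Z$, the trajectories can be taken to be loops.
\end{lemma}

\begin{proof}
Replace each vertical segment by a solution of \eqref{eq:cyl} with $w=\pm1/\varepsilon$. Its duration, its action and its displacement in $\theta$ are $O(\varepsilon)$. Adjust the next graph so that it starts at the new endpoint. The corners now lie in $\{q\neq0\}$, where the path is a graph over $\theta$, and they can be rounded.
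\end{proof}

\section{The quartic of invariant rays}\label{sec:quartic}

\subsection{Lanes and normal forms}

By symmetry it suffices to describe $\cE$ over $0<\theta<\pi$, where $q(\theta,\cdot)$ is a cubic with negative leading coefficient. At a multiple root we have $q_\theta\neq0$. Hence the number of real roots changes between one and three at a double root, and equals one on both sides of a triple root. Multiple roots are isolated, and by (G2) they are finite in number.

A \emph{triple interval} is a maximal open interval in $(0,\pi)$ over which there are three roots $\alpha_1<\alpha_2<\alpha_3$. These intervals have disjoint closures. Outside the closures there is a single real root $\alpha$. We name three vertical intervals:
\begin{center}
\begin{tabular}{lll}
the \emph{lower lane} & $(-\infty,\alpha_1)$ or $(-\infty,\alpha)$ & where $q>0$,\\
the \emph{return lane} & $(\alpha_1,\alpha_2)$ & where $q<0$,\\
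the \emph{upper lane} & $(\alpha_2,\alpha_3)$ & where $q>0$.
\end{tabular}
\end{center}
An endpoint of a triple interval, other than $0$ and $\pi$, is of one of two kinds. At a \emph{junction} we have $\alpha_1=\alpha_2$, the root $\alpha_3$ continues as $\alpha$, and both positive lanes continue into the lower lane. At a \emph{tip} we have $\alpha_2=\alpha_3$, the root $\alpha_1$ continues as $\alpha$, and the upper lane ends.

Suppose that $q(0,\cdot)$ has real roots. If $\nu<0$, then $\alpha_1\to-\infty$ at $0$ and $\pi$, and the upper lane continues across these meridians into the antipodal image of the upper lane. If $\nu>0$, then $\alpha_3\to+\infty$, and each positive lane continues into the antipodal image of the other one. Unless $(0,\pi)$ is itself a triple interval, there are two extreme triple intervals $(0,\theta_1)$ and $(\theta_2,\pi)$, with $\theta_1<\theta_2$.

\begin{lemma}\label{lem:types}
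After replacing $y$ by $-y$ if necessary, the system is of one of the following types.
\begin{description}
\item[Type 0.] $\nu>0$, and either $q(0,\cdot)$ has no real root, or $(0,\pi)$ is a triple interval, or $\theta_2$ is a junction.
\item[Type I.] $\nu<0$, and $\theta_1,\theta_2$ are junctions.
\item[Type II.] $\nu>0$, $\theta_1$ is a junction and $\theta_2$ is a tip.
\end{description}
A system of type 0 is homogeneously stabilizable and has $\cI=-\infty$.
\end{lemma}

\begin{proof}
The reflection replaces $q(\theta,\zeta)$ by $-q(\pi-\theta,-\zeta)$. It changes the sign of $\nu$ and exchanges junctions with tips. So we may assume $\nu>0$. The only case not listed has two tips, and it reflects to type I.

In type 0 we choose positive lanes which close up around $Z$. In the first case, take the lower lane and its antipodal image. In the second, take the upper lane and the antipodal image of the lower lane. In the third, take the lower lane over $(0,\theta_2)$, the upper lane over $(\theta_2,\pi)$, and their antipodal images.

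In each case, for $\theta$ slightly less than $\pi$, the chosen lane is bounded above by the end of $\cE$ at $(\pi,+\infty)$, where $\ell<0$. Pushing a closed graph towards this boundary over a fixed interval sends its action to $-\infty$. Lemmas~\ref{lem:smooth} and \ref{lem:graph}(i) conclude the proof.
\end{proof}

\subsection{The trapping region}

Assume now that the system is of type I or II. Let $A_i$ and $C_i$ be the graphs of $\alpha_i$ over $(0,\theta_1)$ and $(\theta_2,\pi)$. Let $M$ be the arc of $\cE$ over $[\theta_1,\theta_2]$ which contains the graph of $\alpha$. Over a triple interval with one junction and one tip, $M$ runs through all three roots. Over one with two junctions or two tips, it contains one root, and the other two form an oval.

Following $\cE$ from $(0,+\infty)$, we obtain a component $O^+$ which ends at $(\pi,+\infty)$. It runs successively through
\begin{equation}\label{eq:order}
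\begin{aligned}
&\an C_1,\ \an C_2,\ A_3,\ M,\ C_3,\ \an A_2,\ \an A_1&&\text{in type I},\\
&A_3,\ M,\ C_1,\ \an A_2,\ \an A_1,\ C_2,\ C_3&&\text{in type II}.
\end{aligned}
\end{equation}
This orientation is that of the tangent field $(-q_\zeta,q_\theta)$, as one sees on the graph of $\alpha$. The other components of $\cE$ are $O^-=\an O^+$ and the ovals. We have $\cN^\pm\subset O^\pm$. Let $e$ be the common endpoint of $\an A_2$ and $\an A_1$, which has abscissa $\pi+\theta_1$.

\begin{definition}
The \emph{wall} $\cW$ is the union of the arc of $O^+$ from $(0,+\infty)$ to $e$ and of the ovals over triple intervals with two junctions. A generic system is \emph{confined} if it is of type I or II and $\ell\ge0$ on $\cW$.
\end{definition}

Define a function $g$ as follows. Put $g=\alpha_3$ on $(0,\theta_1)$, and $g=\alpha$ where there is a single root. On every other triple interval put $g=\alpha_3$ if the left endpoint is a junction, and $g=\alpha_1$ if it is a tip. On $(\pi,\pi+\theta_1)$ let $g$ have graph $\an A_2$, and on $(\pi+\theta_1,2\pi)$ put $g=+\infty$. Set
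\[
\cR^+=\overline{\{\zeta\le g(\theta)\}},\qquad \cR^-=\an\cR^+,\qquad \cR=\cR^+\cap\cR^- .
\]
Thus $\cR$ is given by $\alpha_2\le\zeta\le\alpha_3$ over $(0,\theta_1)$ and, apart from finitely many meridians, by $\zeta\le g$ over $(\theta_1,\pi)$. It meets every meridian in an interval. From \eqref{eq:order} we read
\begin{equation}\label{eq:wall}
\cE\cap\partial\cR^+\subset\cW\cap O^+,\qquad \cE\cap\cR\subset\cW\cup\an\cW .
\end{equation}

\begin{lemma}[Trapping]\label{lem:trap}
Suppose that a trajectory satisfies $\pm\zeta'<0$ whenever it meets $\cE\cap\partial\cR^\pm$. Then it cannot leave $\cR^+$ or $\cR^-$ in forward time. If it is a loop, it lies in $\cR$ and turns in the positive direction.
\end{lemma}

\begin{proof}
Besides arcs of $O^+$, the boundary of $\cR^+$ has the following vertical pieces:
\begin{itemize}
\item the return lane at the right end of each triple interval going from a junction to a tip, and in type I the half-line above $A_3$ at $\theta=0$; there $q<0$ and $\cR^+$ lies on the left;
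\item the upper lane at the right end of each triple interval going from a tip to a junction, and the half-line above $e$; there $q>0$ and $\cR^+$ lies on the right.
\end{itemize}
At a boundary point with $q\neq0$ the trajectory therefore enters $\cR^+$. Near a boundary point with $q=0$, it is an integral curve of a smooth field $q\,\partial_\theta+w(\zeta)\partial_\zeta$ with $w<0$. Since $\cR^+$ is stable under downward translation, this field belongs to the contingent cone of $\cR^+$ at all nearby boundary points. By Nagumo's theorem \cite{Nagumo}, the trajectory remains in $\cR^+$. The same argument applies to $\cR^-$.

Each of $\cR^\pm$ contains a whole meridian, so a loop meets both sets and lies in $\cR$. Over an interval with a single root we have $q\ge0$ on $\cR$, which fixes the direction.
\end{proof}

The \emph{corridor} consists of the upper lane over $(0,\theta_1)$, the lower lane over $(\theta_1,\theta_2)$, the upper lane (type I) or the lower lane (type II) over $(\theta_2,\pi)$, and their antipodal images. It closes up around $Z$.

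A \emph{siding} is a triple interval $(\lambda,\mu)$ whose left endpoint is a junction. All three lanes over a siding lie in $\cR$. Away from the closed sidings and their antipodal images, $\cR$ is the closure of the corridor.

For $\lambda\le t\le s\le\mu$, the \emph{descending detour} $(s,t)$ follows the upper lane from $\lambda$ to $s$, the return lane from $s$ back to $t$, and the lower lane from $t$ to $\mu$. The \emph{ascending detour} exchanges the upper and lower lanes. We allow descending detours when $\mu$ is a tip, ascending ones when $\mu=\pi$, and both kinds when $\mu$ is a junction. A \emph{route} follows the corridor and makes one allowed detour, with $\lambda<t<s<\mu$, over each siding. It is completed by antipodal symmetry.

Call a loop \emph{standard} if it is embedded and $\zeta'$ has a constant nonzero sign at its meetings with each component of $\cE$, negative on $O^+$ and positive on $O^-$. Standard loops are one-way. Lemma~\ref{lem:smooth} turns a closed broken path along a route into a standard loop. Indeed, the signs are correct by \eqref{eq:order}, and the loop is embedded because it passes at most once through each lane over a given abscissa.

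\section{Stabilization and the critical action}\label{sec:criterion}

\subsection{From one loop to a feedback}

A feedback must control all periodic orbits at once. We achieve this by forcing them to be close to a given loop.

\begin{lemma}\label{lem:funnel}
A system of type I or II which has a standard loop $\gamma$ of negative action is homogeneously stabilizable.
\end{lemma}

\begin{proof}
Choose a compact interval $I\subset(\theta_1,\theta_2)$ over which there is a single, simple real root $\alpha$. By Lemma~\ref{lem:trap}, over a neighbourhood of $I$ the loop is a graph $\zeta=\phi(\theta)$. We have $\phi<\alpha$, since $\gamma$ could reach $\alpha$ only from above. Take $L$ large, and choose $w$ on $Z_L$ so that:
\begin{itemize}
\item $\gamma$ is an orbit of $X=q\,\partial_\theta+w\,\partial_\zeta$, and $X$ points inward on the boundary;
\item $w\neq0$ on $\cE$, with $w<0$ on $O^+$ and $w>0$ on $O^-$;
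\item $w=\phi_\theta q-K_0(\zeta-\phi)$ over $I$, for a large constant $K_0$.
\end{itemize}
Once a sign compatible with $\gamma$ is fixed on each oval, these conditions are convex and can be met locally. A partition of unity gives $w$.

Let $\chi(\theta)\ge0$ be smooth, supported in $I$ and equal to one on a subinterval. Put $w_K=w-K\chi\cdot(\zeta-\phi)$ for $K>0$. The corresponding field $X_K$ still has the first two properties. It has no equilibrium, so each of its periodic orbits is a loop. By Lemma~\ref{lem:trap}, such an orbit crosses the strip over $I$ once, from left to right.

In the strip, $\xi=\zeta-\phi(\theta)$ satisfies $\xi'=-(K_0+K\chi)\xi$. The time spent in $\{\chi=1\}$ is at least some $t_0>0$ independent of $K$. Hence the orbit leaves the strip with $|\xi|\le2Le^{-Kt_0}$. Outside the strip the field does not depend on $K$, so the orbit follows $\gamma$ closely until it returns. Inside the strip, $|\xi|$ then decreases, and the action is $\int_I(\ell/q)\dd\theta$.

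As $K\to\infty$, the actions of all periodic orbits of $X_K$ thus converge uniformly to that of $\gamma$. Lemma~\ref{lem:reduction}(c) holds for large $K$.
\end{proof}

\subsection{Systems which are not confined}

\begin{proposition}\label{prop:unconfined}
A generic system which is not confined is homogeneously stabilizable and has $\cI=-\infty$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:types} we may assume type I or II.

Suppose first that $\ell<0$ somewhere on $\cE\cap\cR$. Then $\ell<0$ on an arc of simple roots which bounds either the corridor or a positive lane over a siding. Some route follows that lane along the arc. Broken paths on this route which approach the arc have action tending to $-\infty$, and Lemma~\ref{lem:funnel} applies.

Otherwise $\ell(\beta_0)<0$ at a point $\beta_0\in\cW\setminus\cR$. After a small displacement, $\beta_0$ is a simple root $\alpha_2$ or $\alpha_3$ over a triple interval going from a tip to a junction. Let $\Pi$ be a final arc of $O^+$, near $(\pi,+\infty)$, on which $\ell<0$ and $q_\zeta\neq0$. Fix an interior point $\beta_1$ of $\Pi$. By \eqref{eq:order}, the meridian of a point of $\Pi$ carries two other roots. Both are simple and lie below $\Pi$, and each belongs to $O^-$ or to the arc of $O^+$ between $\beta_0$ and $\Pi$.

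\emph{The critical action.} Follow the corridor to the abscissa of $\beta_1$, and move vertically up into the positive lane bounded by $\Pi$. Run close to $\Pi$ over a short interval, and continue until this lane rejoins the corridor at $\pi+\theta_1$. The resulting closed path crosses $\cE$ only upward, at points of $O^+$ beyond $\beta_0$. These points are not in $\cN^\pm$. We thus obtain one-way loops with action tending to $-\infty$.

\emph{The feedback.} Near $\beta_i$ use the coordinates $\sigma=\theta-\theta(\beta_i)$ and $q$. Consider the discs
\[
B_0=\{\sigma^2+(\sigma-q)^2\le\varepsilon^2\},\qquad
B_1=\{\sigma^2+(\sigma+q)^2\le\varepsilon^2\},
\]
with $\varepsilon$ so small that $\ell<0$ on them. Since $q_\zeta\neq0$, we can prescribe $q'$ locally by choosing $w$. The choice $q'=-2\sigma+2q$ points strictly out of $B_0$, and $q'=-2\sigma-2q$ points strictly into $B_1$. In both cases $q_\zeta w=-2\sigma$ on $\cE$. So along $O^+$ the function $w$ is negative before $\beta_i$ and positive after it.

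Take $L$ large, and construct three arcs which end on $\partial B_1$. Two are vertical, at the abscissa of $\beta_1$, and start on the two boundary circles of $Z_L$. The third starts at the rightmost point of $B_0$, where $q>0$. It follows the upper lane and then the corridor to the abscissa $\theta(\beta_1)-\varepsilon/2$, and rises vertically to $B_1$. By Lemma~\ref{lem:smooth} we may replace these arcs by disjoint embedded trajectories, transverse to the boundaries. They meet $\cE$ only upward, on $O^-$ or on $O^+$ between $B_0$ and $\Pi$.

Fix points $s_1,s_2\in\Pi$ in the interior of $Z_L$, respectively before and after $B_1$. A partition of unity gives a smooth $w$ such that:
\begin{itemize}
\item the three arcs are orbit segments of $X$;
\item $X$ points out of $B_0$, into $B_1$ and into $Z_L$;
\item $w>0$ on $O^-$ and on the ovals;
\item on the five successive arcs into which $B_0,s_1,B_1,s_2$ cut $O^+$, the signs of $w$ are $-,+,-,+,-$, and the zeros at $s_1,s_2$ are simple.
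\end{itemize}
The only equilibria outside $B_0\cup B_1$ are $s_1$ and $s_2$, so $\ell<0$ at all equilibria. The Jacobian $q_\theta w_\zeta-q_\zeta w_\theta$ is the derivative of $w$ along $(-q_\zeta,q_\theta)$. It is negative at $s_1$ and $s_2$, which are therefore saddles.

A periodic orbit which meets $B_0$ or $B_1$ lies in that disc and has negative action. Any other periodic orbit avoids the union of the two discs and the three arcs. This union is connected and meets both boundary circles. The orbit would therefore bound a disc disjoint from it, in which all equilibria are saddles. This contradicts the index theorem. Lemma~\ref{lem:reduction}(c) holds.
\end{proof}

\subsection{Confined systems}

For a lane over $\theta\in(0,\pi)$, define its \emph{cost} by
\[
c(\theta)=\inf\{\ell(\theta,\zeta)/|q(\theta,\zeta)|:\ \zeta\text{ in the lane}\}.
\]
It is a semialgebraic function of $\cot\theta$. Let $c_0$ be the cost of the corridor. For a detour over a siding $(\lambda,\mu)$, let $c_1,c_2,c_3$ be the costs of its three successive lanes, and put
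\[
\Psi(s,t)=\int_\lambda^sc_1\dd\theta+\int_t^sc_2\dd\theta+\int_t^\mu c_3\dd\theta .
\]

\begin{proposition}\label{prop:formula}
For a confined system, $\cI$ is finite and equals the infimum of the actions of standard loops. Moreover
\begin{equation}\label{eq:formula}
\frac{\cI}{2}=\int_{(0,\pi)\setminus\text{\rm sidings}}c_0\dd\theta
+\sum_{\text{\rm sidings}}\ \inf\Psi(s,t),
\end{equation}
where each infimum is over the allowed detours with $\lambda\le t\le s\le\mu$.
\end{proposition}

\begin{proof}
\emph{Integrability.} We claim that, on the part of $\cR$ over $(0,\pi)$,
\begin{equation}\label{eq:bound}
\ell\ge-C|q|\bigl(1+|\theta-\theta_1|^{-1/2}\bigr).
\end{equation}
It suffices to prove this locally in the cylinder compactified by $\zeta=\pm\infty$. It is clear near points where $q\neq0$. At infinity it follows from \eqref{eq:lead}: the only limit points of $\cR$ there with $\sin\theta=0$ are $(0,+\infty)$ and $(\pi,-\infty)$, near which $\ell>0$. Near a point of $\cE\cap\cR$ other than $\an e$, we have $\ell\ge0$ on $\cE$ and $dq\neq0$, so $\ell\ge-C|q|$.

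There remains $\an e=(\theta_1,\zeta_1)$. For $\theta<\theta_1$, the nearby points of $\cR$ satisfy $\zeta\ge\zeta_1$, and the preceding argument applies in the coordinates $(q,\zeta)$. For $\theta>\theta_1$ we have
\[
q\ge C^{-1}\bigl(\theta-\theta_1+(\zeta-\zeta_1)^2\bigr),\qquad
\ell\ge-C\bigl(\theta-\theta_1+|\zeta-\zeta_1|\bigr),
\]
which gives \eqref{eq:bound}.

The negative parts of all the costs are thus integrable. Comparison with a fixed graph shows that $c_0$ is bounded above, as are $c_1$ near $\lambda$ and $c_3$ near $\mu$. So the right-hand side of \eqref{eq:formula} is finite. By monotone convergence, each infimum is unchanged if we require $\lambda<t<s<\mu$.

\emph{Lower bound.} By \eqref{eq:wall} and confinement, Lemma~\ref{lem:trap} applies to every one-way loop. Such a loop lies in $\cR$, so $\theta$ is nondecreasing away from the closed sidings and their antipodal images.

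Over a siding, the roots $\alpha_1$ and $\alpha_2$ belong to one component of $\cN$. This component is $\cN^+$ if $\mu$ is a tip, $\cN^-$ if $\mu=\pi$, and an oval if $\mu$ is a junction. The loop crosses these roots in only one direction. It therefore visits the lanes in the order of an allowed detour, possibly omitting some of them. In each lane $\ell\dd\tau\ge c\,|\mathrm d\theta|$, while $\ell\ge0$ on $\cE\cap\cR$. Adding the contributions of the two halves of the cylinder gives the lower bound.

\emph{Upper bound.} Fix a route. The costs are continuous outside a finite set of abscissae, to which we add those where a root is multiple or the route changes lane. On short intervals at these abscissae use fixed horizontal segments in $\{q\neq0\}$. On the remaining compact intervals choose step functions $\zeta(\theta)$ in the lanes, with $\ell/|q|\le c+\varepsilon$. Join the pieces by vertical segments. As $\varepsilon$ and the short intervals shrink, the action tends to the integral of the costs along the route. Lemma~\ref{lem:smooth} gives standard loops with the same limiting action.
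\end{proof}

\begin{proposition}\label{prop:confined}
A confined system is homogeneously stabilizable if and only if $\cI<0$.
\end{proposition}

\begin{proof}
If $\cI<0$, apply Proposition~\ref{prop:formula} and Lemma~\ref{lem:funnel}.

Conversely, take $f$ and $w=-Kf_\zeta$ as in Lemma~\ref{lem:reduction}. At a point of $\cN$ we have $\ell+qf_\theta\ge0$, hence $f_\zeta\neq0$. So $w$ has a constant sign on each component of $\cN$, negative on $\cN^+$ and positive on $\cN^-$. By \eqref{eq:wall} and Lemma~\ref{lem:trap}, the nonempty compact set $\cR\cap Z_L$ is forward invariant and contains no equilibrium.

By the Poincar\'e--Bendixson theorem, this set contains a periodic orbit. If the orbit were contractible, the disc that it bounds would lie in $\cR\cap Z_L$, which meets meridians in intervals. That disc would contain an equilibrium, which is impossible. The orbit is therefore a one-way loop, and its action is negative by Lemma~\ref{lem:reduction}(c).
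\end{proof}

This completes the proof of Theorem A.

\subsection{Abnormal periods and decidability}

A \emph{$1$-period} is the integral of a rational differential on a smooth projective curve, both defined over $\overline{\mathbb Q}$, along a chain which avoids the poles and has algebraic boundary. Sert\"oz, Ouaknine and Worrell \cite[Corollary 1.0.13]{SOW}, building on Huber and W\"ustholz \cite{HW}, give an algorithm which decides whether two $1$-periods are equal.

\begin{corollary}\label{cor:decide}
For a confined system, $\cI$ is the integral of $(\ell/q)\dd\theta$, extended by continuity where necessary, over finitely many arcs lying on $\{D''=0\}$ or at $\zeta=\pm\infty$. Homogeneous stabilizability is decidable for generic systems with real algebraic coefficients.
\end{corollary}

\begin{proof}
The derivatives of $\Psi$ in $s$, in $t$ and along the diagonal are $c_1+c_2$, $-c_2-c_3$ and $c_1-c_3$. Cut $[\lambda,\mu]$ at finitely many points, including its endpoints, so that each of these semialgebraic functions has constant sign on each piece. Without increasing $\Psi$, move $s$ and then $t$ until each reaches a cut point or the other variable. If they meet away from a cut point, continue along the diagonal. Each infimum in \eqref{eq:formula} is thus a minimum over finitely many pairs of cut points.

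Fix $\theta$ for which the roots are simple. If the cost of a lane is attained in its interior, then $D''=0$ there by Lemma~\ref{lem:graph}. At a finite end of the lane, either $\ell>0$ and $\ell/|q|\to+\infty$, or $\ell=q=0$. In the second case $D''=0$, and the quotient has a finite limit along the lane. The remaining possibility is the limit $-\cot\theta$ at $\zeta=-\infty$. A semialgebraic choice of minimizers proves the first assertion.

Suppose that the coefficients are algebraic. Cylindrical algebraic decomposition determines the type, decides confinement, and computes the costs and the cut points in the variable $\cot\theta$. If the system is not confined, it is homogeneously stabilizable. Otherwise $\cI$ is the least of finitely many sums of integrals of algebraic functions with algebraic or infinite endpoints. Puiseux expansions detect the divergent sums, which equal $+\infty$ and can be discarded. In a convergent integral the differential has no pole at the endpoints on the normalized curve, so each remaining sum is a $1$-period. We test whether it vanishes by \cite{SOW}. If it does not, numerical integration with increasing precision determines its sign.
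\end{proof}

\section{An explicit example}\label{sec:example}

Let $H_m$ be the drift of \eqref{eq:example}, and put $h=\cos\theta+\sin\theta$. Then
\begin{equation}\label{eq:exql}
q=1-3h^2\zeta^2-\zeta^3\sin\theta,\qquad
\ell=m+\zeta^2\bigl(3+6\cos^2\theta+\zeta\cos\theta\bigr).
\end{equation}

\begin{lemma}\label{lem:example}
The field $H_m$ is generic of type I. Its only triple intervals are $(0,\theta_1)$ and $(\theta_2,\pi)$, with $\theta_1>\pi/2$. On $\cR$ we have $\ell\ge m+\zeta^2$.
\end{lemma}

\begin{proof}
We have $q(0,\zeta)=1-3\zeta^2$, so (G2) holds and $\nu<0$. With $\eta=1/\zeta$, the equation $q=0$ reads $\eta^3-3h^2\eta-\sin\theta=0$. For $0<\theta<\pi$ it has three distinct real roots exactly when the critical value $2|h|^3-\sin\theta$, taken at $\eta=-|h|$, is positive. This means
\[
\psi(\theta):=h^2\,|1+\cot\theta|>\tfrac12 .
\]
We have $\psi\ge1$ on $(0,\pi/2]$. The function $\psi$ decreases from $1$ to $0$ on $(\pi/2,3\pi/4)$ and increases from $0$ to $\infty$ on $(3\pi/4,\pi)$, with nonzero derivative. So the critical value has exactly two zeros $\theta_1,\theta_2$, both simple. Together with $P(b)=1$, this gives (G1). At both zeros the double root $\zeta=-1/|h|$ is below the simple root $\zeta=1/(2|h|)$. They are therefore junctions.

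It remains to show that $\zeta\cos\theta\ge-2$ on $\cR$, and by symmetry we may take $0\le\theta\le\pi$. For $\theta\le\pi/2$ we have $q(\theta,-1/h)=-2+\sin\theta/h^3<0<q(\theta,0)$. Hence $\zeta\ge\alpha_2>-1/h\ge-1$ on $\cR$.

For $\theta\ge\pi/2$, the region $\cR$ lies below the unique positive root of $q(\theta,\cdot)$. This root is less than $2$. Indeed $q(\theta,2)=1-12h^2-8\sin\theta<0$, because either $\sin\theta>1/8$ or $|h|\ge3/4$.
\end{proof}

\begin{theorem}\label{thm:threshold}
System \eqref{eq:example} is homogeneously stabilizable if and only if $m<0$. For every $H$ in a neighbourhood $\cU$ of $H_0$, the curve $\{D''=0\}$ has an antipodally symmetric component $J$ close to $\{\zeta=0\}$. It is the projection of an abnormal extremal and is the unique one-way loop of least action.
\end{theorem}

\begin{proof}
The circle $\zeta=0$ has action $2\pi m$, so Lemma~\ref{lem:graph} applies for $m<0$. For $m\ge0$, Lemma~\ref{lem:example} gives $\cW\subset\cR$ and $\ell\ge0$ on $\cR$. The system is then confined, and all one-way loops lie in $\cR$. Hence $\cI\ge0$, and Proposition~\ref{prop:confined} applies.

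Choose $\delta>0$ such that, for $H_0$, we have $q>0$ and $\partial_\zeta^2(\ell/q)>0$ on $Z_\delta$. Let $H$ be close to $H_0$, and normalize it by a linear map close to the identity. On $[-\delta,\delta]$, the function $(\ell/q)(\theta,\cdot)$ has a unique critical point $\phi(\theta)$. It is a strict minimum, and its value $c(\theta)$ is close to zero. By Lemma~\ref{lem:graph}, the graph $J$ of $\phi$ is a component of $\{D''=0\}$ and is the projection of an abnormal extremal. Uniqueness gives $\an J=J$.

In the compactified cylinder, the curve $\cE$ of $H_0$ is transverse to the meridians except at nondegenerate folds. Hence $H$ is again generic of type I with two triple intervals, and the closure of its region $\cR$ lies in a small neighbourhood of that of $H_0$. For $H_0$, the continuous function $\ell/(1+|\zeta|^3)$ is positive on the closure of $\cR\cap\{|\zeta|\ge\delta\}$. At finite points this is Lemma~\ref{lem:example}. The points at infinity are $(\theta,-\infty)$ with $\theta_1\le\theta\le\pi$, where its value is $-\cos\theta>0$, and their antipodes.

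By compactness, for $H$ close to $H_0$ we have $\ell-cq>0$ on $\cR\cap\{|\zeta|\ge\delta\}$. Therefore
\begin{equation}\label{eq:calib}
\ell\ge c(\theta)\,q\quad\text{on }\cR,\qquad\text{with equality exactly on }J .
\end{equation}
In particular $H$ is confined. Every one-way loop lies in $\cR$ and turns positively, so its action is at least $\oint cq\dd\tau=\int_0^{2\pi}c\dd\theta$. Equality holds only for $J$.
\end{proof}

\begin{remark}
On $\cU$, the critical action is the mean radial exponent of $J$, in the sense of \cite{BM}, multiplied by its period. It vanishes exactly when the abnormal trajectories on the cone over $J$ are closed. Inequality \eqref{eq:calib} plays the role of a critical subsolution, valid for every control on the trapping region.

The topological conditions do not detect this threshold. Throughout $\cU$, the map $(P,Q)$ has winding number one along $\{\zeta=0\}$. Hence $(x,y,u)\mapsto H(x,y,0)+ub$ has local degree one, and the conditions of \cite{Brockett,Coron} hold. The same circle avoids $\cN$, so no curve of non-contracting rays joins $b$ to $-b$.
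\end{remark}

\begin{theorem}\label{thm:transc}
For $\cU$ small enough, $\cI$ is analytic on $\cU$ and has nonzero differential. No nonempty open part of the hypersurface $\{\cI=0\}\cap\cU$ lies in a proper algebraic set. Consequently the set of homogeneously stabilizable cubic systems is neither dense nor semialgebraic.
\end{theorem}

\begin{proof}
We continue the action of $J$ analytically to a family on which it can be computed. Write $\mathbf r=(x,y,0)$ and $\mathbf j=(-y,x,0)$, and let $H_*=r^2\mathbf j+z^2\mathbf r$. Along the segment from $H_0$ to $H_*$ we have, as $\zeta\to0$,
\[
q=1+O(\zeta^2),\qquad \ell=n(\theta)\zeta^2+O(\zeta^3),\qquad n\ge1 .
\]
For $H$ near this segment, the implicit function theorem gives a critical point of $(\ell/q)(\theta,\cdot)$ near zero. Its critical value $c_H(\theta)$ is analytic in $(H,\theta)$. The function $\cJ(H)=\int_0^{2\pi}c_H\dd\theta$ is therefore analytic, and it equals $\cI$ near $H_0$.

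On the segment, $\cJ$ vanishes and has derivative $2\pi$ in the direction $r^2\mathbf r$. Its zero set near the segment is thus a smooth analytic hypersurface. Let $\Sigma$ be the connected component which contains the segment, and shrink $\cU$ so that $\{\cI=0\}\cap\cU\subset\Sigma$.

Suppose that a nonzero polynomial vanishes on an open part of $\Sigma$. It then vanishes on all of $\Sigma$. Near $H_*$, the hypersurface is the graph of an analytic algebraic function, and so is locally semialgebraic \cite[Proposition 8.1.8]{BCR}. Intersect it with the polynomial family
\[
H=(r^2+2\varepsilon xz)(\mathbf j+t\,\mathbf r)+(z^2+mr^2)\,\mathbf r,
\]
where $\varepsilon,m,t$ are small. Here $q=1+2\varepsilon\zeta\cos\theta$ and $\ell=tq+\zeta^2+m$. Requiring $\ell-c_Hq$ to have a double root near zero gives
\[
c_H=t+\frac{2m}{1+\sqrt{1+4m\varepsilon^2\cos^2\theta}} .
\]
Expand with the Catalan series, and use that $\cos^{2n}\theta$ has mean $4^{-n}\binom{2n}{n}$. We find
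\[
\frac{\cJ}{2\pi}=t+m\,G\Bigl(-\frac{m\varepsilon^2}{4}\Bigr),\qquad
G(s)=\sum_{n\ge0}\binom{2n}{n}^{2}\frac{s^n}{n+1}.
\]
If $\{\cJ=0\}$ were locally semialgebraic, then $G$ would be algebraic, and so would $(sG)'=\sum\binom{2n}{n}^2s^n$. But $\binom{2n}{n}^2\sim16^n/(\pi n)$, so this series is asymptotic to $-\pi^{-1}\log(1-16s)$ as $s\uparrow1/16$. No Puiseux series has this behaviour, which is a contradiction.

By Theorem A, the homogeneously stabilizable systems in $\cU$ are those with $\cI<0$. They miss the nonempty open set $\{\cI>0\}\cap\cU$. Their boundary contains $\Sigma\cap\cU$, whereas the boundary of a semialgebraic set lies in a proper algebraic set.
\end{proof}

\section{Perspectives}\label{sec:persp}

The degree enters through the fact that a meridian meets $\cE$ at most three times. In higher odd degree, detours can be nested, and contractible cycles may matter as much as loops around the axis. We do not know whether a single critical action still gives the answer there. The cubic systems which violate (G1) or (G2) also remain to be classified.

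Our obstruction uses the homogeneity of the feedback and says nothing about other continuous feedbacks. It also places no bound on the gain. Under a bound $|u|\le\eta|v|^3$, it would be natural to compare the threshold found here with the threshold of asymptotic controllability proposed in \cite{BM}.

\begin{thebibliography}{99}

\bibitem{Arnold} V.~I.~Arnold, Algebraic unsolvability of the problem of Lyapunov stability and the problem of topological classification of singular points of an analytic system of differential equations, \emph{Funct. Anal. Appl.} \textbf{4} (1970), 173--180.

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy, \emph{Real Algebraic Geometry}, Springer, Berlin, 1998.

\bibitem{BM} B.~Bonnard and C.~Mendico, Singular Aubry--Mather sets for a homogeneous single-input control system, arXiv:2610.24145, 2026.

\bibitem{Brockett} R.~W.~Brockett, Asymptotic stability and feedback stabilization, in \emph{Differential Geometric Control Theory}, Birkh\"auser, Boston, 1983, 181--191.

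\bibitem{Coleman} C.~Coleman, Asymptotic stability in 3-space, in \emph{Contributions to the Theory of Nonlinear Oscillations V}, Princeton University Press, 1960, 257--268.

\bibitem{Coron} J.-M.~Coron, A necessary condition for feedback stabilization, \emph{Systems Control Lett.} \textbf{14} (1990), 227--232.

\bibitem{CP} J.-M.~Coron and L.~Praly, Adding an integrator for the stabilization problem, \emph{Systems Control Lett.} \textbf{17} (1991), 89--104.

\bibitem{DMS} W.~P.~Dayawansa, C.~F.~Martin and S.~Samelson, Asymptotic stabilization of a generic class of three-dimensional homogeneous quadratic systems, \emph{Systems Control Lett.} \textbf{24} (1995), 115--123.

\bibitem{Filippov} A.~F.~Filippov, Stability conditions in homogeneous systems with arbitrary regime switching, \emph{Automat. Remote Control} \textbf{41} (1980), 1078--1085.

\bibitem{Grune} L.~Gr\"une, Homogeneous state feedback stabilization of homogeneous systems, \emph{SIAM J. Control Optim.} \textbf{38} (2000), 1288--1308.

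\bibitem{HW} A.~Huber and G.~W\"ustholz, \emph{Transcendence and Linear Relations of 1-Periods}, Cambridge University Press, 2022.

\bibitem{Jerbi} H.~Jerbi, Asymptotic stabilizability of three-dimensional homogeneous polynomial systems of degree three, \emph{Appl. Math. Lett.} \textbf{17} (2004).

\bibitem{JeK} H.~Jerbi and T.~Kharrat, Asymptotic stabilizability of homogeneous polynomial systems of odd degree, \emph{Systems Control Lett.} \textbf{48} (2003), 87--99.

\bibitem{JKM} H.~Jerbi, T.~Kharrat and F.~Mabrouki, Stabilization of polynomial systems in $\R^3$ via homogeneous feedback, \emph{J. Appl. Anal.}, doi:10.1515/jaa-2021-2080.

\bibitem{JK} V.~Jurdjevic and I.~Kupka, Polynomial control systems, \emph{Math. Ann.} \textbf{272} (1985), 361--368.

\bibitem{Nagumo} M.~Nagumo, \"Uber die Lage der Integralkurven gew\"ohnlicher Differentialgleichungen, \emph{Proc. Phys.-Math. Soc. Japan} \textbf{24} (1942), 551--559.

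\bibitem{Rosier} L.~Rosier, Homogeneous Lyapunov function for homogeneous continuous vector field, \emph{Systems Control Lett.} \textbf{19} (1992), 467--473.

\bibitem{SA1} R.~Sepulchre and D.~Aeyels, Stabilizability does not imply homogeneous stabilizability for controllable homogeneous systems, \emph{SIAM J. Control Optim.} \textbf{34} (1996), 1798--1813.

\bibitem{SA2} R.~Sepulchre and D.~Aeyels, Homogeneous Lyapunov functions and necessary conditions for stabilization, \emph{Math. Control Signals Systems} \textbf{9} (1996), 34--58.

\bibitem{SOW} E.~C.~Sert\"oz, J.~Ouaknine and J.~Worrell, Computing transcendence and linear relations of 1-periods, arXiv:2505.20397, 2025.

\bibitem{SLL} I.~O.~Shevchenko, J.~Liu and X.~Liu, Global asymptotic stability of homogeneous polynomial vector fields is undecidable, arXiv:2610.12434, 2026.

\end{thebibliography}
\end{document}
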